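\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bbeta}{{\bar{\beta}}}
\newcommand{\hbeta}{{\hat{\beta}}}
\newcommand{\obeta}{\beta_*}
\newcommand{\bL}{{\bar{L}}}
\newcommand{\Omegabar}{{\bar\Omega}}
\newcommand{\Real}{{\mathbb{R}}}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\newcommand{\const}{\mathrm{const}}
\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\BlackBox\par\medskip}

\begin{document}

\title{A Simple Proof of the Dual Certificate Bounds\\ for Structured Sparse Recovery Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper simplifies the proof of the main theorem of Zhang and Zhang (2012), which bounds
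the error of a convex regularized estimator in terms of a {\em primal-dual certificate}.
There are two contributions. First, we obtain both forms of the theorem, the recovery bound and
the oracle inequality, in full generality by comparing the values of one convex function at three
collinear points. The argument does not pass through a first-order optimality condition,
subdifferential calculus or duality. Second, we show that the same comparison yields the
consequences of the theorem under restricted strong convexity without constructing a certificate.
For general losses, this halves the remainder in the oracle inequality.
\end{abstract}

\section{Introduction}

We consider estimators that minimize the sum of a convex loss $L$ and a convex regularizer $R$
over a convex subset $\Omega$ of a Banach space $\Omegabar$:
\begin{equation}
\hbeta \in \arg\min_{\beta\in\Omega} F(\beta), \qquad F = L+R . \label{eq:hbeta}
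\end{equation}
The aim is to compare $\hbeta$ with a structured vector $\bbeta\in\Omega$. The standard example
is the Lasso, where $L(\beta)=\|y-X\beta\|_2^2$, $R(\beta)=\lambda\|\beta\|_1$ and $\bbeta$ is sparse.

Zhang and Zhang \cite{ZZ12} make this comparison through a certificate, that is, a point $Q_G$
with $-\nabla L(Q_G)$ in, or near, a set $G\subset\partial R(\bbeta)$. Their fundamental result is a
recovery bound \cite[Theorem 3.1]{ZZ12}, which they extend to an oracle inequality
\cite[Theorem 3.2]{ZZ12}. We prove both below, under the same numbers.

The idea is to replace $L$ by its tangent at a point between $\bbeta$ and $\hbeta$. The new
objective is convex, and it is no larger at $\hbeta$ than at the point of tangency. Hence it is no
smaller at $\bbeta$. This inequality is already the theorem: the certificate serves only to
rewrite $F$ up to an additive constant.

\section{Related Work}

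The proof in \cite{ZZ12} first observes that each point between $\bbeta$ and $\hbeta$ minimizes
$F$ over a shorter segment. It then writes a first-order condition at that point, splits a
subgradient of $F$ into subgradients of $L$ and $R$, and eliminates the subgradient of $R$ by
convexity. The outcome is combined with the three-point identity for Bregman divergences, once
for the recovery bound and twice for the oracle inequality. We know of no other proof of the full
statement. That proof is already short, and our gain lies more in the tools than in the number of
lines. The auxiliary minimization problems, their first-order conditions and the splitting of
subgradients all disappear, and the three-point computations reduce to checking that linear terms
cancel. One consequence is that the new argument also applies to inexact minimizers, where the
first-order condition fails (Remark~\ref{rem:inexact}).

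The ingredients have a long history. For differentiable $L$, the endpoint case of
Proposition~\ref{prop:basic} is the classical variational inequality
\cite[Chapter II, Proposition 2.2]{ET76}. It is called the two point inequality in statistics
\cite{vdG16,EvdG18}, and it underlies the analysis of Bregman proximal methods \cite{CT93}; see
\cite{SWJ21} for a nonsmooth calculus based on directional derivatives. Taking the gradient at a
moving point and then passing to the limit is Minty's device \cite{Minty62}. Rewriting the objective
in Bregman divergences by means of a certificate, or source condition, goes back to Burger and
Osher \cite{BO04} for quadratic loss. Aubin-Frankowski and De Castro \cite[Theorem 1]{AD26} give
a general version as a decomposition of the duality gap. Combined only with
$F(\hbeta)\le F(\bbeta)$, such a rewriting gives Theorem~\ref{thm:recovery} without its first term,
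which is the prediction error. What we add is the observation that one comparison of function
values restores this term along the whole segment, and so proves the full theorem. None of these
earlier results is assumed in our proofs.

Oracle inequalities with leading coefficient one are derived without certificates, under other
curvature conditions, in \cite{KLT11,vdG16,LFC17}, and for generalized linear models in
\cite[Section 6.4]{ZZ12}. Basic inequalities for the symmetrized divergence appear in \cite{HZ11}.
Section~\ref{sec:rsc} proceeds in the same spirit under the hypotheses of
\cite[Section 4.1]{ZZ12}, from which it borrows the localization along a segment.

\section{Primal-Dual Certificate}

Let $L:\Omegabar\to\Real$ and $R:\Omegabar\to\Real\cup\{+\infty\}$ be convex, and let
$\ip{u}{\beta}$ be the pairing of $u\in\Omegabar^*$ with $\beta\in\Omegabar$. As in \cite{ZZ12},
$\nabla\phi(b)$ denotes a chosen subgradient of a convex function $\phi$ at $b$, and
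\[
D_\phi(a,b)=\phi(a)-\phi(b)-\ip{\nabla\phi(b)}{a-b}\ \ge 0
\]
is the Bregman divergence. Thus $D_\phi(\cdot,b)$ is $\phi$ minus an affine function of slope
$\nabla\phi(b)$. Fix $\bbeta\in\Omega$ with $R(\bbeta)<\infty$ and a nonempty set
$G\subset\partial R(\bbeta)$, which need not be closed or convex. Put
\[
R_v(\beta)=R(\bbeta)+\ip{v}{\beta-\bbeta}, \qquad R_G=\sup_{v\in G}R_v ,
\]
so that $R_v\le R_G\le R$ for $v\in G$, with equality at $\bbeta$. We write
\[
h=\hbeta-\bbeta, \qquad \beta_t=\bbeta+th .
\]
For $0\le t\le 1$, the point $\beta_t$ lies in $\Omega$ and $F(\beta_t)$ is finite.

If $L$ is not differentiable at $\hbeta$, the theorem cannot hold for every subgradient there
(Section~\ref{sec:kink}). We allow any $\nabla L(\hbeta)$ that satisfies
\begin{equation}
\ip{\nabla L(\hbeta)}{h}=\lim_{t\uparrow1}\ip{\nabla L(\beta_t)}{h} , \label{eq:choice}
\end{equation}
as the gradient does when it exists. We also allow the choice made implicitly in \cite{ZZ12}.
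Remark~\ref{rem:nonsmooth} deals with both. All other subgradients are arbitrary.

\subsection{Sparse Recovery Bound}

\begin{definition}[Primal-Dual Certificate \cite{ZZ12}] \label{def:cert}
Let $\delta\in\Omegabar^*$. A point $Q_G\in\Omegabar$ is a $\delta$-approximate certificate if
$v=\delta-\nabla L(Q_G)$ belongs to $G$.
\end{definition}

\begin{theorem}[Recovery Bound \cite{ZZ12}] \label{thm:recovery}
Every $\delta$-approximate certificate $Q_G$ satisfies
\[
D_L(\bbeta,\hbeta)+D_L(\hbeta,Q_G)+[R(\hbeta)-R_G(\hbeta)]
\le D_L(\bbeta,Q_G)-\ip{\delta}{\hbeta-\bbeta} .
\]
\end{theorem}

We first strengthen the trivial inequality $F(\beta_t)\le F(\bbeta)$.

\begin{proposition} \label{prop:basic}
For $0\le t\le1$,
\begin{equation}
D_L(\bbeta,\beta_t)+F(\beta_t)\le F(\bbeta) . \label{eq:basic}
\end{equation}
\end{proposition}
\begin{proof}
Let $t<1$. The function $M=F-D_L(\cdot,\beta_t)$ is $R$ plus an affine function, so it is convex.
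Also $M(\hbeta)\le F(\hbeta)\le F(\beta_t)=M(\beta_t)$. Therefore
\[
M(\beta_t)\le(1-t)M(\bbeta)+tM(\hbeta)\le(1-t)M(\bbeta)+tM(\beta_t) .
\]
Thus $M(\beta_t)\le M(\bbeta)$, which is (\ref{eq:basic}). For the endpoint, bound $F(\beta_t)$
below by $F(\hbeta)$ in (\ref{eq:basic}) and let $t\uparrow1$, using (\ref{eq:choice}) and the
continuity of $L$ on lines.
\end{proof}

\begin{proof}{\bf of Theorem~\ref{thm:recovery}.}
Since $-\nabla L(Q_G)-v+\delta=0$, we have
\[
F(\beta)=D_L(\beta,Q_G)+[R(\beta)-R_v(\beta)]+\ip{\delta}{\beta-\bbeta}+\const .
\]
Insert this in both sides of (\ref{eq:basic}) with $t=1$, and use $R_v\le R_G$.
\end{proof}

Conversely, Theorem~\ref{thm:recovery} with $G=\{v\}$, $Q_G=\bbeta$ and
$\delta=v+\nabla L(\bbeta)$ is exactly (\ref{eq:basic}) at $t=1$. So every proof of the theorem
must establish that inequality.

\subsection{Sparse Oracle Inequality}

The general form involves a target $\obeta\in\Omegabar$ and a second convex function
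$\bL:\Omegabar\to\Real$. Let
\[
\bL_*(\beta)=\bL(\beta)-\ip{\nabla\bL(\bbeta)-\nabla L(\obeta)}{\beta-\bbeta} .
\]

\begin{definition}[Generalized Primal-Dual Certificate \cite{ZZ12}] \label{def:cert2}
A point $Q_G\in\Omegabar$ is a generalized $\delta$-approximate certificate if $G$ contains
\[
v=\delta-\nabla\bL_*(Q_G)=\delta-\nabla\bL(Q_G)+\nabla\bL(\bbeta)-\nabla L(\obeta) .
\]
\end{definition}

\begin{theorem}[Oracle Inequality \cite{ZZ12}] \label{thm:oracle}
Every generalized $\delta$-approximate certificate $Q_G$ satisfies, for $0\le t\le1$,
\begin{align*}
&D_L(\bbeta,\beta_t)+D_L(\beta_t,\obeta)+D_\bL(\beta_t,Q_G)+[R(\beta_t)-R_G(\beta_t)]\\
&\qquad\le D_\bL(\beta_t,\bbeta)+D_L(\bbeta,\obeta)+D_\bL(\bbeta,Q_G)-\ip{\delta}{\beta_t-\bbeta} .
\end{align*}
\end{theorem}
\begin{proof}
We have
\[
F(\beta)=D_L(\beta,\obeta)+D_\bL(\beta,Q_G)-D_\bL(\beta,\bbeta)
+[R(\beta)-R_v(\beta)]+\ip{\delta}{\beta-\bbeta}+\const ,
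\]
because $\bL(\beta)$ cancels on the right, and the linear terms have total slope
$-\nabla L(\obeta)-\nabla\bL(Q_G)+\nabla\bL(\bbeta)-v+\delta=0$.
Insert this in both sides of (\ref{eq:basic}), and use $R_v\le R_G$.
\end{proof}

\begin{remark} \label{rem:nonsmooth} \rm
The number $\ip{\nabla L(\beta_t)}{h}$ is a subgradient of the convex function
$t\mapsto L(\beta_t)$ on $\Real$. As $t\uparrow1$, it therefore tends to the left derivative at $1$
\cite[Theorem 24.1]{Roc70}. So (\ref{eq:choice}) is automatic when $L$ is G\^ateaux differentiable at
$\hbeta$. It can be arranged whenever $L$ is continuous at $\hbeta$, since each one-sided directional
derivative is then attained by a subgradient \cite[Theorem 2.4.9]{Zal02}. Continuity is no
restriction for a finite convex function with subgradients everywhere on a Banach space.

In \cite{ZZ12}, the subgradient is instead taken to satisfy $\ip{\nabla L(\hbeta)+w}{h}\le0$ for
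some $w\in\partial R(\hbeta)$. For such a choice, the endpoint case of (\ref{eq:basic}) needs no limit:
\[
D_L(\bbeta,\hbeta)+F(\hbeta)-F(\bbeta)=\ip{\nabla L(\hbeta)}{h}+R(\hbeta)-R(\bbeta)
\le\ip{\nabla L(\hbeta)+w}{h}\le0 .
\]
Hence all results of this paper hold under either convention.
\end{remark}

\begin{remark} \label{rem:inexact} \rm
Suppose only that $\hbeta\in\Omega$ and $F(\hbeta)\le\inf_\Omega F+\epsilon$. Then
$M(\hbeta)\le M(\beta_t)+\epsilon$ in the proof of Proposition~\ref{prop:basic}. So for $t<1$, both
(\ref{eq:basic}) and Theorem~\ref{thm:oracle} hold with $t\epsilon/(1-t)$ added on the right.
\end{remark}

\section{Global Restricted Strong Convexity} \label{sec:rsc}

The main theorem is now proved, and we turn to its use. In \cite[Section 4.1]{ZZ12}, one constructs
$Q_G$ by solving a second convex program, bounds its distance from $\bbeta$, and substitutes the
bound in Theorem~\ref{thm:recovery} or~\ref{thm:oracle}. A perturbation argument is sketched there
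for the case where that program has no solution. Proposition~\ref{prop:basic} makes these steps
unnecessary.

Let $\|\cdot\|$ be a norm with dual norm $\|\cdot\|_D$, and let
$D^s_\phi(a,b)=D_\phi(a,b)+D_\phi(b,a)$. For $\phi=L$ or $\phi=\bL_*$, put
\[
\sigma(b)=\sup_{u\in G}\ip{u+\nabla\phi(\bbeta)}{b}, \qquad
m=\inf_{u\in G}\|u+\nabla\phi(\bbeta)\|_D .
\]
The function $\sigma$ is positively homogeneous, $\sigma(h)$ is finite, and $\sigma(b)\ge-m\|b\|$
when $m<\infty$.

\begin{definition}[Restricted Strong Convexity]
Let $0<\gamma<\infty$ and $0<r\le\infty$. We say that $\phi$ satisfies {\rm RSC}$(\gamma,r)$ if
$D^s_\phi(\beta,\bbeta)\ge\gamma\|\beta-\bbeta\|^2$ for all $\beta\in\Omegabar$ such that
\[
\|\beta-\bbeta\|\le r \quad\text{and}\quad D^s_\phi(\beta,\bbeta)+\sigma(\beta-\bbeta)\le0 .
\]
\end{definition}
The constant of \cite[Definition 4.1]{ZZ12}, when positive, is the supremum of these $\gamma$.

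\subsection{Error Bound}

\begin{theorem}[Error Bound under RSC] \label{thm:rsc}
Suppose that $\phi=L$ satisfies {\rm RSC}$(\gamma,r)$ and $m/\gamma<r$. Then
\[
\|\hbeta-\bbeta\|\le m/\gamma, \qquad
D^s_L(\hbeta,\bbeta)+[R(\hbeta)-R_G(\hbeta)]\le m^2/\gamma .
\]
\end{theorem}
\begin{proof}
For $0\le t\le 1$ we have
$F(\beta_t)-F(\bbeta)=D_L(\beta_t,\bbeta)+[R(\beta_t)-R_G(\beta_t)]+\sigma(th)$.
So (\ref{eq:basic}) gives
\[
D^s_L(\beta_t,\bbeta)+[R(\beta_t)-R_G(\beta_t)]\le-\sigma(th)\le m\|th\| .
\]
Since $R\ge R_G$, the RSC condition applies to $\beta_t$ whenever $\|th\|\le r$, and it yields
$\|th\|\le m/\gamma<r$. Thus $\|th\|$ never reaches $r$, and $t=1$ gives both claims.
\end{proof}

This strengthens \cite[Corollary 4.1]{ZZ12}, which has $D_L(\bbeta,\hbeta)$ in place of
$D_L^s(\hbeta,\bbeta)$. It also contains the error bound for the certificate itself
\cite[Theorem 4.1]{ZZ12}: replace $(\Omega,R)$ by $(\Omegabar,R_G)$, so that $\hbeta$ becomes a
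minimizer $Q_G$ of $L+R_G$.

\subsection{Oracle Inequality}

Now take $\phi=\bL_*$, so that $\nabla\phi(\bbeta)=\nabla L(\obeta)$ and $D_\phi=D_\bL$. Where $R$ is
finite, write
\[
E(\beta)=D_L(\beta,\obeta)+[R(\beta)-R_G(\beta)] .
\]

\begin{theorem}[Oracle Inequality under RSC] \label{thm:rsc-oracle}
Suppose that $\phi=\bL_*$ satisfies {\rm RSC}$(\gamma,r)$ and $m/\gamma<r$. Let
$B=D_L(\bbeta,\obeta)+m^2/(2\gamma)$. Suppose that, for some $\tilde r>B$, every $\beta\in\Omega$
with $E(\beta)\le\tilde r$ satisfies $D_L(\bbeta,\beta)\ge D_\bL(\beta,\bbeta)$.
Then $E(\hbeta)\le B$.
\end{theorem}
\begin{proof}
We may assume $h\ne0$. The convex function $f(t)=D_\bL(\beta_t,\bbeta)+t\sigma(h)$ vanishes at $0$.
For $t>0$ it has the nondecreasing subgradient
\[
p(t)=\ip{\nabla\bL(\beta_t)-\nabla\bL(\bbeta)}{h}+\sigma(h)
=t^{-1}\big[D^s_\bL(\beta_t,\bbeta)+\sigma(th)\big] .
\]
If $t\|h\|\le r$, then either $p(t)>0$, or RSC gives $p(t)\ge\gamma t\|h\|^2-m\|h\|$. In both cases
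\[
p(t)\ge-\|h\|\,(m-\gamma t\|h\|)_+ .
\]
Since $m/\gamma<r$ and $p$ is nondecreasing, this bound extends to all $t>0$. Integrating it gives
\[
f(t)\ge-\int_0^\infty(m-\gamma s)_+\,ds=-\frac{m^2}{2\gamma} .
\]

For $0\le t\le1$ we have $F(\beta_t)=E(\beta_t)+t\sigma(h)+\const$. Whenever
$E(\beta_t)\le\tilde r$, inequality (\ref{eq:basic}) therefore gives
$E(\beta_t)\le E(\bbeta)-f(t)\le B$. So $E(\beta_t)$ starts at $E(\bbeta)\le B$ and takes no value
in $(B,\tilde r]$, and it remains to check that it is continuous on $[0,1]$. The finite convex
function $F(\beta_t)$ could only fail to be continuous by an upward jump at an endpoint. This is
excluded at $t=0$ by $R\ge R_v$ for $v\in G$, and at $t=1$ by the minimality of $\hbeta$.
\end{proof}

Theorem~\ref{thm:rsc-oracle} is \cite[Corollary 4.2]{ZZ12} with the remainder $m^2/\gamma$ replaced
by $m^2/(2\gamma)$. In \cite[Corollary 4.3]{ZZ12}, the factor $1/2$ is obtained for quadratic loss
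from the symmetry of $D_L$. That result is the case $\bL=L$, $r=\infty$, in which any $\tilde r>B$
will do.

\section{Examples}

Two examples with $\Omega=\Omegabar=\Real$ show the limits of the statements above.

\subsection{A nonsmooth loss} \label{sec:kink}

Let $L(\beta)=|\beta|$, $R(\beta)=\beta^2/2$, $\bbeta=1$ and $G=\{1\}$. Then $\hbeta=0$, and
$Q_G=-1$ is a certificate with $\delta=0$. With $g=\nabla L(0)\in[-1,1]$, the inequality of
Theorem~\ref{thm:recovery} reads
\[
(1-g)+0+\tfrac12\le2 ,
\]
which is false for $g<-1/2$. A convention at $\hbeta$ is thus part of the statement, whatever the
proof. Condition (\ref{eq:choice}) selects $g=1$, and the convention of \cite{ZZ12} allows
$g\in[0,1]$.

\subsection{Soft thresholding}

Let $L(\beta)=(\beta-y)^2/2$ and $R(\beta)=\lambda|\beta|$ with $y>\lambda>0$, so that
$\hbeta=y-\lambda$. Take $\bbeta=\obeta=y$, $G=\{\lambda\}$ and $\bL=L$. Then $Q_G=y-\lambda$ is a
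certificate with $\delta=0$, and both sides in Theorem~\ref{thm:recovery} equal $\lambda^2/2$.
Moreover, $m=\lambda$, RSC$(1,\infty)$ holds, and $E(\hbeta)=\lambda^2/2=B$. So the constant $1/2$ in
Theorem~\ref{thm:rsc-oracle} cannot be lowered.

\end{document}
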